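\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dirac}{\bm{\delta}}
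\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal Convergence Rates for $N$-Player Stackelberg Games\\ with Random Delays and Lipschitz Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Stackelberg game of Bensoussan, Huang, Wang and Yam, in which $N$ followers react to a leader with private random delays, interact through their empirical distribution and, like the leader, control their volatility. As they do, we take Wasserstein--Lipschitz coefficients and assume that the mean field problem is solvable, with initial data and controls bounded in $q$-th moment. We show that the mean field solution is then an approximate Stackelberg Nash equilibrium with error $O(r_q(N))$, where $r_q(N)$ is the worst-case quadratic Wasserstein error of a sample of size $N$. The bound holds for every $q\ge2$ and every delay law, needs no regularity in the delay, and is optimal over this class of games in every dimension. When $q>4$ and the followers' state has dimension $n_1>4$, it improves the known rate $N^{-2(q-2)/(n_1(3q-4))}$ to $N^{-1/n_1}$. In the case $q=2$, which was left open, the followers' error tends to zero, possibly arbitrarily slowly, while the leader's error need not tend to zero. If the followers have affine dynamics and uniformly convex costs with Lipschitz gradients, their error improves to $O(r_q(N)^2)$. If in addition their control is sufficiently expensive, the leader's mean field control is $O(r_q(N)+\sqrt\eps)$-optimal against all $\eps$-Nash responses of the finite population, for $0\le\eps\le1$.

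\medskip
\noindent\textbf{Keywords:} Stackelberg games; Mean field limit; Random delay; Controlled volatility; Empirical measures; Optimal rates

\noindent\textbf{Mathematics Subject Classification (2020):} 91A65; 91A16; 91A15; 60B10
\end{abstract}

\section{Introduction}

Equilibria of stochastic games with many players are rarely computable. Mean field game theory \cite{HMC,LL} replaces such a game by a problem for one representative player, and justifies this by showing that the limiting strategies nearly form an equilibrium of the finite game; see \cite{CD}. In a Stackelberg game one player, the leader, commits first and the others respond. Two errors must then be controlled: the amount $\eps_1$ that a follower could gain by deviating, and the amount $\eps_2$ that the leader could gain by announcing another policy.

Bensoussan, Chau and Yam \cite{BCY} introduced a model in which each follower receives the leader's signal after a private random delay, and the followers interact through their mean. Bensoussan, Huang, Wang and Yam \cite{BHWY} extended it to interaction through the empirical distribution and to controlled diffusion coefficients. Their main result \cite[Theorem 5.4]{BHWY} is
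\begin{equation}\label{eq:old}
\eps_1,\ \eps_2=O\Big(f(N)^{\frac{q-2}{3q-4}}\Big),\qquad
f(N)=\begin{cases}N^{-1/2},&n_1<4,\\ N^{-1/2}\log N,&n_1=4,\\ N^{-2/n_1},&n_1>4,\end{cases}
\end{equation}
where $n_1$ is the dimension of a follower's state. It assumes that the limiting problem is solvable, that the data and controls have moments of order $q>4$, that the leader's initial path is H\"older continuous in mean square, and that the followers' optimal control is H\"older continuous in the delay. They reach the exponent $1/3$ when the leader's volatility is uncontrolled, and $1/2$ when the delay takes finitely many values, with a constant that depends on its law. They leave the case $q=2$ as an open problem.

In this article we determine the optimal rate for this model. We keep the Lipschitz assumptions and the solvability hypothesis of \cite{BHWY}, drop both H\"older conditions, and allow any $q\ge2$. Let $r_q(N)$ be the largest root mean square $W_2$-distance between a law on $\R^{n_1}$ with $q$-th moment at most one and the empirical measure of $N$ samples from it. Our results are the following.
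\begin{enumerate}[(1)]
\item \emph{Upper bound} (Theorem \ref{thm:main}). We have $\eps_1,\eps_2=O(r_q(N))$, uniformly over all delay laws. For $q>4$ this is $O(f(N)^{1/2})$, whereas the exponent in \eqref{eq:old} is always below $1/3$. For $2<q\le4$ it gives algebraic rates where \eqref{eq:old} gives none.
\item \emph{Lower bound} (Theorem \ref{thm:lower}). For every $n_1$ and every $q\ge2$, the worst case of each error over the class is at least a constant times $r_q(N)$. This remains so when the costs are strongly convex in the control.
\item \emph{The case $q=2$} (Theorem \ref{thm:two}). The followers' error tends to zero, but can do so arbitrarily slowly. The leader's error tends to zero under a uniform integrability condition. Without that condition it can stay bounded away from zero, even in a fixed game with bounded initial data and unique optimal controls.
\item \emph{Convex followers} (Theorem \ref{thm:convex}). Suppose that the followers have affine dynamics and uniformly convex costs with Lipschitz gradients. Then the optimal orders separate: $r_q(N)^2$ for the followers and $r_q(N)$ for the leader. If moreover the followers' control is sufficiently expensive, the leader's guarantee holds against \emph{every} $\eps$-Nash response, at an extra cost $O(\sqrt\eps+\eps)$. In \cite{BHWY}, by contrast, the followers are assumed to answer every policy with their mean field response.
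\end{enumerate}
For sufficiently expensive control in the convex class we also prove that the followers' limiting problem is solvable, provided that the delay is deterministic or the leader's history becomes public after the minimal delay (Proposition \ref{prop:exist}).

Several earlier works treat Stackelberg games without delay. Approximate equilibria are constructed in \cite{MB} for linear quadratic models and, without a rate, in \cite{HH} for nonlinear ones. As discussed in \cite{BHWY}, the rate $N^{-1/n_1}$ for $n_1>4$ is obtained in \cite{DL} for a model with constant leader volatility. Convergence when the followers play equilibria of the finite game is proved by compactness in \cite{Dj}, for a principal--agent problem with uncontrolled volatility; see \cite{BCR,HK} for other leader--follower models. For games without a leader, convergence rates for Nash equilibria under structural conditions can be found in \cite{BH,CJR}, the former with volatility control. In mean field control with Lipschitz data, the optimality of empirical measure rates is studied in \cite{DDJ,Mu}. Our lower bounds borrow from \cite{DDJ} the device of using the distance to a reference law as a cost.

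The loss in \eqref{eq:old} comes from sorting the followers by a discretized delay and estimating each group separately. We treat the delay as part of a follower's private randomness. Given the whole history of the leader, the limiting states are then independent and identically distributed, and the immersion lemma \cite[Lemma 2.4]{BHWY} identifies their common law with the mean field. The upper bound follows by Sznitman's synchronous coupling \cite{Sz}, and the estimates of \cite{Fo,FG} make it explicit. For the lower bound we relate the equilibrium errors to a quartile of the sampling error, and compare this quartile with $r_q(N)$. This does not require knowing the order of $r_q(N)$, so it covers the critical values of $n_1$ and $q$ as well.

Section \ref{sec:form} contains the facts about empirical measures and formulates the games. Section \ref{sec:ass} states the assumptions. Section \ref{sec:conv} compares the finite system with its limit, Section \ref{sec:main} proves the main results, and Section \ref{sec:concl} concludes. Two proofs are postponed to the appendices.

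\section{Preliminaries and Problem Formulation}\label{sec:form}

\subsection{Wasserstein distance and empirical measures}

Let $\mathcal P_2$ be the set of laws on $\R^{n_1}$ with finite second moment, endowed with the quadratic Wasserstein distance $W_2$. Put $\M_q(\nu)=(\int|x|^q\nu(\md x))^{1/q}$. We write $\dirac_x$ for a Dirac mass, $\iota$ for a fixed unit vector of $\R^{n_1}$, and $\|\cdot\|_q$ for the norm of $L^q(\PP)$. For processes,
\[
\|x\|_{\Sp^q}=\Big\|\sup_t|x(t)|\Big\|_q,\qquad
\|v\|_{\HH^q}=\Big\|\Big(\int_0^T|v(t)|^2\md t\Big)^{1/2}\Big\|_q ,
\]
where the supremum runs over the time interval on which $x$ is defined. For $q\ge2$, the $\HH^q$ norm is at most $T^{1/2-1/q}$ times the $L^q(\md t\otimes\PP)$ norm used in \cite{BHWY}.

Let $\nu^{(N)}$ be the empirical measure of $N$ independent samples from $\nu$. For $q\ge2$ define
\begin{equation}\label{eq:r}
r_q(N):=\sup\big\{\|W_2(\nu^{(N)},\nu)\|_2:\ \M_q(\nu)\le1\big\}.
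\end{equation}
Then $r_q(N)\le2$, and by scaling $\|W_2(\nu^{(N)},\nu)\|_2\le\M_q(\nu)r_q(N)$ for all $\nu$. Set
\[
n_*=\max\{4,n_1\},\qquad q_*=\frac{2n_*}{n_*-2}\in(2,4].
\]
The next lemma is the case $p=2$ of \cite[Theorems 1 and 2]{Fo}, which refine \cite{FG}.

\begin{lemma}\label{lem:FG}
There is $C=C(n_1,q)$ such that, for all $N\ge1$,
\[
r_q(N)\le C\begin{cases}
N^{1/q-1/2},&2<q<q_*,\\
N^{-1/n_*},&q>q_*,\ n_1\ne4,\\
N^{-1/4}\sqrt{\log(1+N)},&q>q_*,\ n_1=4.
\end{cases}
\]
\end{lemma}

For lower bounds we use the lower quartile of the sampling error,
\[
Q_N(\nu):=\inf\big\{s\ge0:\ \PP(W_2(\nu^{(N)},\nu)\le s)\ge\tfrac14\big\},\qquad
Q_N^*:=\sup_{\M_q(\nu)\le1}Q_N(\nu).
\]
Writing $W=W_2(\nu^{(N)},\nu)$, we have
\begin{equation}\label{eq:quart}
\PP(W\le Q_N(\nu))\ge\tfrac14,\qquad \PP(W\ge Q_N(\nu))\ge\tfrac34,\qquad Q_N(\nu)\le\tfrac43\,\E W .
\end{equation}
The following lemma is proved in Appendix \ref{app:A}.

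\begin{lemma}\label{lem:Q}
Let $q\ge2$.
\begin{enumerate}[(i)]
\item If $\nu=\frac12(\dirac_0+\dirac_\iota)$, then $Q_N(\nu)\ge\frac14N^{-1/4}$ for $N>64$. If $\nu\in\mathcal P_2$ has a bounded density, then $Q_N(\nu)\ge c_\nu N^{-1/n_1}$ for some $c_\nu>0$ and all $N$.
\item There are $c,C>0$, depending only on $n_1$, such that for all $N\ge1$
\[
c\max\{N^{-1/n_*},N^{1/q-1/2}\}\le r_q(N)\le CQ_N^*,\qquad r_q(N+1)\le Cr_q(N).
\]
\end{enumerate}
\end{lemma}

Thus the first two lines of Lemma \ref{lem:FG} give the exact order of $r_q(N)$. Since $r_q$ is nonincreasing in $q$, we also have $r_{q_*}(N)=N^{-1/n_*+o(1)}$.

We record the effect of removing one point from an empirical measure. Spreading the mass at $x_j$ evenly over the other points gives
\begin{equation}\label{eq:loo}
W_2^2\Big(\frac1N\sum_{k=1}^N\dirac_{x_k},\ \frac1{N-1}\sum_{k\ne j}\dirac_{x_k}\Big)\le\frac1{N(N-1)}\sum_{k\ne j}|x_j-x_k|^2 .
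\end{equation}

\subsection{Problem formulation}

Fix $T>0$, $0\le a\le b$ and a probability measure $\pi$ on $[a,b]$. The leader has an initial path $(\xi_0(t))_{-b\le t\le0}$ in $\R^{n_0}$ and a Brownian motion $B_0$. Follower $j$ has an initial state $\xi_1^j$ in $\R^{n_1}$, a Brownian motion $B_1^j$ and a delay $\Delta_j$ with law $\pi$. All these objects are independent, and the $\xi_1^j$ are identically distributed.

Let $\F^0_t$, $-b\le t\le T$, be generated by $\xi_0$ and $B_0$ up to time $t$, and assume that $\xi_0$ is $\F^0$-progressive. Let $\F^{1,j}_t$ be generated by $\xi_1^j$ and by $B_1^j$ up to time $t$. Let $\F_t$ be generated by all of these together with the delays. Filtrations are completed. Families of processes indexed by $\delta\in[a,b]$ are always taken jointly measurable; solutions of SDEs have such versions by \cite{SY}.

It is convenient to describe each player in a given environment. An \emph{environment} is a pair $e=(\mu,\zeta)$ of $\F$-progressive processes with values in $\mathcal P_2$ and $\R^{n_0}$, with $\zeta$ extended by $\xi_0$ to $[-b,0]$, such that
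\[
|e|:=\sup_t\|\M_2(\mu(t))\|_2+\sup_t\|\zeta(t)\|_2<\infty .
\]
The distance between two environments is
\[
\rho(e,e'):=\sup_t\|W_2(\mu(t),\mu'(t))\|_2+\sup_t\|\zeta(t)-\zeta'(t)\|_2 .
\]
Note that $|e|\le|e'|+\rho(e,e')$. For controls $v_0,v\in\HH^2$, the leader's state $x_0[v_0,\mu]$ and the state $x_1^{j,\delta}[v,e]$ of follower $j$ with delay $\delta$ solve
\begin{align}
\md x_0(t)&=g_0\big(x_0(t),\mu(t),v_0(t)\big)\md t+\sigma_0\big(x_0(t),\mu(t),v_0(t)\big)\md B_0(t),\label{eq:x0}\\
\md x_1(t)&=g_1\big(x_1(t),\mu(t),v(t),\zeta(t-\delta)\big)\md t+\sigma_1\big(x_1(t),\mu(t),v(t),\zeta(t-\delta)\big)\md B_1^j(t),\label{eq:x1}
\end{align}
with $x_0=\xi_0$ on $[-b,0]$ and $x_1(0)=\xi_1^j$. Equation \eqref{eq:x1} also makes sense for $\delta=\Delta_j$, which is $\F_0$-measurable. The costs are
\begin{align*}
J^0(v_0;\mu)&=\E\Big[\int_0^Tf_0\big(x_0(t),\mu(t),v_0(t)\big)\md t+h_0\big(x_0(T),\mu(T)\big)\Big],\\
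J^{j,\delta}(v;e)&=\E\Big[\int_0^Tf_1\big(x_1(t),\mu(t),v(t),\zeta(t-\delta)\big)\md t+h_1\big(x_1(T),\mu(T),\zeta(T-\delta)\big)\Big].
\end{align*}

\subsubsection{The $N$-player game}

Let $N\ge2$. The leader chooses $v_0$ from a set $\U_0$ of $\F^0$-progressive controls. A follower observes his own noise, the delayed history of the leader, and a public filtration $\K$ with $\K_t\subset\F^0_{t-a}$. This filtration may depend on $v_0$ and is specified in Definition \ref{def:resp}. His information is therefore
\[
\G^{j,\delta}_t=\F^{1,j}_t\vee\F^0_{t-\delta}\vee\K_t .
\]
A \emph{strategy} of follower $j$ is a family $v^j=(v^{j,\delta})_{\delta\in[a,b]}$ of $\G^{j,\delta}$-progressive controls with $\|v^j\|_*:=\sup_\delta\|v^{j,\delta}\|_{\HH^2}<\infty$. Given $v_0$ and a profile $\bv=(v^1,\dots,v^N)$, the states form the unique solution of the coupled system
\begin{gather*}
y_0=x_0[v_0,\mu^{N,0}],\qquad y^j=x_1^{j,\Delta_j}\big[v^{j,\Delta_j},e^j[\bv]\big]\quad(1\le j\le N),\\
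\mu^{N,0}=\frac1N\sum_{k=1}^N\dirac_{y^k},\qquad
\mu^{N,j}=\frac1{N-1}\sum_{k\ne j}\dirac_{y^k}\quad(1\le j\le N),
\end{gather*}
where $e^j[\bv]:=(\mu^{N,j},y_0)$ for $0\le j\le N$. As in \cite{BHWY}, the costs are
\[
J^{0,N}(v_0,\bv)=J^0(v_0;\mu^{N,0}),\qquad J^{j,\delta,N}(v_0,\bv)=J^{j,\delta}\big(v^{j,\delta};e^j[\bv]\big).
\]
Also as in \cite{BHWY}, deviations are taken from a ball. We denote its radius by $\Lambda\ge1$.

\begin{definition}\label{def:nash}
A profile $\bv$ is an \emph{$\eps$-Nash response} to $v_0$ if
\[
J^{i,\delta,N}(v_0,\bv)\le J^{i,\delta,N}(v_0,\bv')+\eps
\]
for all $i$, all $\delta\in[a,b]$, and all $\bv'$ obtained from $\bv$ by replacing $v^i$ with a strategy of norm $\|\cdot\|_*\le\Lambda$. The set of these profiles is denoted by $\NE_\eps(v_0)$.
\end{definition}

The profile $\bv$ need not be symmetric or lie in the ball. In particular, $\NE_0(v_0)$ contains every exact Nash equilibrium of the game with unrestricted strategies.

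\subsubsection{The mean field game}

\begin{definition}\label{def:resp}
A \emph{mean field response} to $v_0$ consists of a public filtration $\K$, a $\K$-progressive flow $z$, and strategies $u^j$ given by one and the same measurable functional of $(\delta,\xi_0,B_0,\xi_1^j,B_1^j)$, with the following properties.
\begin{enumerate}[(i)]
\item With $x_0:=x_0[v_0,z]$, the pair $\bar e:=(z,x_0)$ is an environment.
\item For every $\delta$, the control $u^{j,\delta}$ minimizes $J^{j,\delta}(\cdot\,;\bar e)$ over all $\G^{j,\delta}$-progressive controls in $\HH^2$.
\item With $x_1^{j,\delta}:=x_1^{j,\delta}[u^{j,\delta},\bar e]$, we have for every $t\in[0,T]$
\begin{equation}\label{eq:fix}
z(t)=\int_{[a,b]}\Law\big(x_1^{j,\delta}(t)\,\big|\,\F^0_{t-\delta}\vee\K_t\big)\,\pi(\md\delta)\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{definition}

The model of \cite{BHWY} is the case in which $\K$ is generated by $z$. The freedom to take a larger $\K$ is used only in Proposition \ref{prop:exist}.

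Suppose that a response has been chosen for each $v_0\in\U_0$. We write $\bu[v_0]=(u^1,\dots,u^N)$ and $J^0(v_0):=J^0(v_0;z[v_0])$. A \emph{mean field Stackelberg solution} is a minimizer $u_0$ of $J^0$ over $\U_0$, together with its response. The errors to be estimated are
\begin{align*}
\eps_1(N;v_0)&:=\inf\{\eps\ge0:\ \bu[v_0]\in\NE_\eps(v_0)\},\qquad \eps_1(N):=\eps_1(N;u_0),\\
\eps_2(N)&:=J^{0,N}(u_0,\bu[u_0])-\inf_{v_0\in\U_0}J^{0,N}(v_0,\bu[v_0]).
\end{align*}
These are the smallest numbers for which $(u_0,\bu[u_0])$ is an $(\eps_1,\eps_2)$-Stackelberg Nash equilibrium in the sense of \cite[Definition 1]{BHWY} and \cite{MB}.

\section{Assumptions and Estimates for the Controlled SDEs}\label{sec:ass}

Fix $q\ge2$. In the following, $\theta$ stands for all the Euclidean arguments of a coefficient.

\begin{assumption}\label{ass:1}
There is $L>0$ such that:
\begin{enumerate}[(i)]
\item $\|\xi_0\|_{\Sp^q}\le L$ and $\|\xi_1^1\|_q\le L$.
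\item Each $\phi\in\{g_0,\sigma_0,g_1,\sigma_1\}$ satisfies $|\phi(0,\dirac_0)|\le L$ and
\[
|\phi(\theta,\nu)-\phi(\theta',\nu')|\le L\big(|\theta-\theta'|+W_2(\nu,\nu')\big).
\]
\item Each $\phi\in\{f_0,h_0,f_1,h_1\}$ satisfies
\[
|\phi(\theta,\nu)-\phi(\theta',\nu')|\le L\big(1+|\theta|+|\theta'|+\M_2(\nu)+\M_2(\nu')\big)\big(|\theta-\theta'|+W_2(\nu,\nu')\big).
\]
\end{enumerate}
\end{assumption}

\begin{hypothesis}\label{hyp:1}
Every $v_0\in\U_0$ has a mean field response, fixed from now on, and
\[
\|v_0\|_{\HH^q}\le\Lambda,\qquad\sup_{\delta\in[a,b]}\|u^{1,\delta}[v_0]\|_{\HH^q}\le\Lambda .
\]
\end{hypothesis}

\begin{remark}\label{rem:compare}
Up to the value of $L$, Assumption \ref{ass:1} consists of Assumptions 1(i) and 2 of \cite{BHWY}, with $q\ge2$ in place of $q>4$. On their admissible set $\U_0(\gamma)$, their Hypothesis 3 implies Hypothesis \ref{hyp:1} with $\Lambda^2$ a constant multiple of $1+\gamma$. For a suitable multiple, Definition \ref{def:nash} allows all their deviations. Their H\"older conditions, Assumption 1(ii) and Hypothesis 1(ii), are not needed here.
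\end{remark}

From now on $C$ denotes a constant that depends only on $L$, $T$, $q$ and the dimensions. It does not depend on $N$, $\Lambda$, $v_0$, $a$, $b$ or $\pi$.

\begin{lemma}\label{lem:sde}
Under Assumption \ref{ass:1}, for all environments $e=(\mu,\zeta)$ and $e'=(\mu',\zeta')$, all $\delta\in[a,b]$ and all controls $v_0,v\in\HH^2$,
\begin{align}
\|x_1^{j,\delta}[v,e]-x_1^{j,\delta}[v,e']\|_{\Sp^2}&\le C\rho(e,e'),\label{eq:state}\\
|J^{j,\delta}(v;e)-J^{j,\delta}(v;e')|&\le C\big(1+\|v\|_{\HH^2}+|e|+|e'|\big)\rho(e,e'),\label{eq:cost1}\\
|J^0(v_0;\mu)-J^0(v_0;\mu')|&\le C\big(1+\|v_0\|_{\HH^2}+|e|+|e'|\big)\rho(e,e').\label{eq:cost0}
\end{align}
\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities, applied to \eqref{eq:x1}, give \eqref{eq:state} and $\|x_1^{j,\delta}[v,e]\|_{\Sp^2}\le C(1+\|v\|_{\HH^2}+|e|)$. Inserting both bounds in Assumption \ref{ass:1}(iii) and using the Cauchy--Schwarz inequality gives \eqref{eq:cost1}. The same argument applied to \eqref{eq:x0} gives \eqref{eq:cost0}.
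\end{proof}

\section{Convergence of the $N$-Player System}\label{sec:conv}

In this section Assumption \ref{ass:1}(i)--(ii) and Hypothesis \ref{hyp:1} hold, and $v_0\in\U_0$ is fixed. Let $X^j:=x_1^{j,\Delta_j}$ be the limiting state of follower $j$ at his own random delay. It solves \eqref{eq:x1} with $\delta=\Delta_j$, control $u^{j,\Delta_j}$ and environment $\bar e$. Define $\bar\mu^{N,j}$, $0\le j\le N$, like $\mu^{N,j}$, with $X^k$ in place of $y^k$. All errors will be bounded in terms of
\[
\eta_N=\eta_N(v_0):=\sup_{t\in[0,T]}\|W_2(\bar\mu^{N,0}(t),z(t))\|_2+\Lambda N^{-1/2}.
\]

\subsection{The sampling error for an arbitrary delay law}

\begin{lemma}\label{lem:iid}
For each $t\in[0,T]$, conditionally on $\F^0_T$, the variables $X^1(t),\dots,X^N(t)$ are independent with common law $z(t)$.
\end{lemma}

\begin{proof}
The followers use the same functional as their strategy, and \eqref{eq:x1} has a unique strong solution. Hence there is a measurable map $F$, not depending on $j$, with $x_1^{j,\delta}(t)=F(\delta,\xi_0,B_0,\xi_1^j,B_1^j)$. The triples $(\Delta_j,\xi_1^j,B_1^j)$ are i.i.d.\ and independent of $\F^0_T$, and $\Delta_j$ is independent of $(\xi_1^j,B_1^j)$. By Fubini's theorem, the $X^j(t)$ are conditionally i.i.d.\ given $\F^0_T$, with law
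\begin{equation}\label{eq:mix}
\int_{[a,b]}\Law\big(x_1^{1,\delta}(t)\,\big|\,\F^0_T\big)\,\pi(\md\delta).
\end{equation}

Fix $\delta$ and put $\mathcal C=\F^0_{t-\delta}\vee\K_t\subset\F^0_T$. If $A\in\mathcal C$ and $A'\in\F^{1,1}_t$, independence gives
\[
\E[\ind_{A\cap A'}\mid\F^0_T]=\ind_A\PP(A')=\E[\ind_{A\cap A'}\mid\mathcal C].
\]
By the monotone class theorem, $\E[Y\mid\F^0_T]=\E[Y\mid\mathcal C]$ for every bounded $\G^{1,\delta}_t$-measurable $Y$. Since $x_1^{1,\delta}(t)$ is $\G^{1,\delta}_t$-measurable, its conditional laws given $\F^0_T$ and given $\mathcal C$ agree almost surely; this step is \cite[Lemma 2.4]{BHWY}. Integrating in $\delta$ shows that \eqref{eq:mix} equals the right side of \eqref{eq:fix}.
\end{proof}

\begin{lemma}\label{lem:eta}
We have $\|x_0\|_{\Sp^q}+\|X^1\|_{\Sp^q}\le C\Lambda$. Consequently
\begin{equation}\label{eq:eta}
|\bar e|\le C\Lambda,\qquad \eta_N\le C\Lambda\,r_q(N),
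\end{equation}
and in particular $\eta_N\le C\Lambda$.
\end{lemma}

\begin{proof}
Let $\tau_k=T\wedge\inf\{t:\int_0^t\M_2^2(z(s))\md s\ge k\}$, which is an $\F^0$-stopping time, and let
\[
\psi_k(t)=\E\sup_{-b\le s\le t\wedge\tau_k}|x_0(s)|^q+\E\sup_{0\le s\le t\wedge\tau_k}|X^1(s)|^q .
\]
This is finite, because the controls and $\M_2(z)\ind_{[0,\tau_k]}$ belong to $\HH^q$. By Lemma \ref{lem:iid} and the conditional Jensen inequality,
\[
\E\big[\ind_{\{s\le\tau_k\}}\M_2^q(z(s))\big]\le\E\big[\ind_{\{s\le\tau_k\}}|X^1(s)|^q\big]\le\psi_k(s).
\]
The BDG inequality now gives $\psi_k(t)\le C\Lambda^q+C\int_0^t\psi_k(s)\md s$. Apply Gr\"onwall's inequality and let $k\to\infty$. This proves the moment bound, and with it the bound on $|\bar e|$.

Conditioning on $\F^0_T$ and using Lemma \ref{lem:iid} and \eqref{eq:r}, we get
\[
\|W_2(\bar\mu^{N,0}(t),z(t))\|_2\le r_q(N)\|\M_q(z(t))\|_2\le r_q(N)\|X^1(t)\|_q .
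\]
Finally, $N^{-1/2}\le Cr_q(N)$ by Lemma \ref{lem:Q}.
\end{proof}

\subsection{The finite system under optimal and arbitrary strategies}

\begin{proposition}\label{prop:stab}
For all profiles $\bv,\tilde\bv$ and all $0\le j\le N$,
\begin{align}
\rho\big(e^j[\bv],e^j[\tilde\bv]\big)&\le C\Big(\frac1N\sum_{k=1}^N\|v^k-\tilde v^k\|_*^2\Big)^{1/2},\label{eq:stab1}\\
\rho\big(e^j[\bu[v_0]],\bar e\big)&\le C\eta_N.\label{eq:stab2}
\end{align}
\end{proposition}

\begin{proof}
Mark with a tilde the processes associated with $\tilde\bv$, and put
\[
\varphi(t)=\E\sup_{s\le t}|y_0(s)-\tilde y_0(s)|^2+\frac1N\sum_{k=1}^N\E\sup_{s\le t}|y^k(s)-\tilde y^k(s)|^2 .
\]
Matching points with equal labels gives $\E W_2^2(\mu^{N,j}(s),\tilde\mu^{N,j}(s))\le2\varphi(s)$ for $0\le j\le N$. The delayed terms satisfy $\E|y_0(s-\Delta_k)-\tilde y_0(s-\Delta_k)|^2\le\varphi(s)$. Since $\Delta_k$ is independent of $\F^0_T\vee\F^{1,k}_T$, we also have $\|v^{k,\Delta_k}-\tilde v^{k,\Delta_k}\|_{\HH^2}\le\|v^k-\tilde v^k\|_*$. Applying the BDG inequality to each equation and averaging over the followers, we obtain
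\[
\varphi(t)\le C\int_0^t\varphi(s)\md s+\frac CN\sum_{k=1}^N\|v^k-\tilde v^k\|_*^2 .
\]
Gr\"onwall's inequality gives \eqref{eq:stab1}.

For \eqref{eq:stab2}, take $\bv=\bu[v_0]$ and define $\varphi$ with $(x_0,X^k)$ in place of $(\tilde y_0,\tilde y^k)$. The controls in the two systems now coincide. Pass from $\mu^{N,j}$ to $z$ through $\bar\mu^{N,j}$ and $\bar\mu^{N,0}$. By \eqref{eq:loo} and Lemma \ref{lem:eta},
\begin{equation}\label{eq:three}
\E W_2^2(\mu^{N,j}(s),z(s))\le3\big(2\varphi(s)+C\Lambda^2N^{-1}+\eta_N^2\big)\le C\big(\varphi(s)+\eta_N^2\big).
\end{equation}
Hence $\varphi(t)\le C\int_0^t\varphi(s)\md s+C\eta_N^2$, so $\varphi(T)\le C\eta_N^2$. Together with \eqref{eq:three}, this proves \eqref{eq:stab2}.
\end{proof}

\section{Approximate Stackelberg Equilibria}\label{sec:main}

\subsection{The convergence rate}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} and Hypothesis \ref{hyp:1} hold with $q\ge2$, and let $\pi$ be any law on $[a,b]$. For all $N\ge2$ and $v_0\in\U_0$,
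\begin{equation}\label{eq:main}
\eps_1(N;v_0)+\big|J^{0,N}(v_0,\bu[v_0])-J^0(v_0)\big|\le C\Lambda\,\eta_N(v_0).
\end{equation}
Consequently, every mean field Stackelberg solution satisfies
\begin{equation}\label{eq:main2}
\eps_1(N)+\eps_2(N)\le C\Lambda^2r_q(N).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bv$ be obtained from $\bu[v_0]$ by replacing $u^i$ with a strategy $v^i$ such that $\|v^i\|_*\le\Lambda$. The choice $v^i=u^i$ is allowed. By Proposition \ref{prop:stab} and Lemma \ref{lem:eta},
\begin{equation}\label{eq:dev}
\rho\big(e^i[\bv],e^i[\bu[v_0]]\big)\le C\Lambda N^{-1/2},\qquad
\rho(e^i[\bv],\bar e)\le C\eta_N,\qquad |e^i[\bv]|\le C\Lambda .
\end{equation}
So \eqref{eq:cost1} gives $|J^{i,\delta,N}(v_0,\bv)-J^{i,\delta}(v^{i,\delta};\bar e)|\le C\Lambda\eta_N$. We use this for $u^i$ and for $v^i$, and the optimality of $u^{i,\delta}$ in between:
\begin{align*}
J^{i,\delta,N}(v_0,\bu[v_0])&\le J^{i,\delta}(u^{i,\delta};\bar e)+C\Lambda\eta_N\\
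&\le J^{i,\delta}(v^{i,\delta};\bar e)+C\Lambda\eta_N\le J^{i,\delta,N}(v_0,\bv)+2C\Lambda\eta_N .
\end{align*}
This bounds the first term of \eqref{eq:main}. The second is bounded by \eqref{eq:cost0} and \eqref{eq:stab2} with $j=0$. If $u_0$ minimizes $J^0$, then
\begin{equation}\label{eq:twice}
\eps_2(N)\le2\sup_{v_0\in\U_0}\big|J^{0,N}(v_0,\bu[v_0])-J^0(v_0)\big|,
\end{equation}
and \eqref{eq:main2} follows from \eqref{eq:eta}.
\end{proof}

\begin{remark}
By Remark \ref{rem:compare} and Lemma \ref{lem:FG}, the errors under the hypotheses of \cite[Theorem 5.4]{BHWY} are $O\big((1+\gamma)f(N)^{1/2}\big)$. For $n_1>4$, the rate $N^{-1/n_1}$ needs only $q>2n_1/(n_1-2)$. If $u_0$ minimizes $J^0$ only up to an error $\alpha$, the same proof gives \eqref{eq:main2} with $\alpha$ added on the right.
\end{remark}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
Fix $n_1\ge1$, $q\ge2$ and a delay law $\pi$. Consider the games that satisfy Assumption \ref{ass:1} and Hypothesis \ref{hyp:1} with $L=T=\Lambda=1$, have running costs strongly convex in the control, and have unique mean field optimal controls. There is $c=c(n_1)>0$ such that:
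\begin{enumerate}[(i)]
\item For each $N\ge2$ and $k\in\{1,2\}$, one of these games has $\eps_k(N)\ge c\,r_q(N)$.
\item One of these games, with bounded initial data and not depending on $N$, satisfies
\[
\min\{\eps_1(N),\eps_2(N)\}\ge cN^{-1/n_*}\quad\text{for all }N>65 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\nu$ with $\M_q(\nu)\le1$, define a game $\Gamma_\nu$ as follows. The controls are scalar and $\U_0$ is the unit ball of $\HH^q$. All drifts, volatilities and terminal costs vanish, $\xi_0=0$, and $\xi_1^j$ has law $\nu$. For the leader and the followers alike, the running cost at measure $\mu$ and control $v$ is
\[
v^2+|v-W_2(\mu,\nu)| .
\]
Assumption \ref{ass:1} holds with $L=1$. The states do not move, so $z\equiv\nu$ and the limiting running cost is $v^2+|v|$. The unique optimal control of every player is therefore $0$.

In the finite game the leader's running cost is $v^2+|v-W|$, where $W=W_2(\nu^{(N)},\nu)$. Let her use the constant control $s=Q_N(\nu)/12$. By \eqref{eq:quart} and $\E W\le2$, we have $s\le1/4$. The variable $W-|s-W|$ equals $s$ on $\{W\ge s\}$, an event of probability at least $3/4$, and it is never less than $-s$. Her gain is thus at least $s/2-s^2\ge s/4$. A follower faces a sample of size $N-1$, and the same computation applies. Hence
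\begin{equation}\label{eq:gap}
\eps_1(N)\ge\tfrac1{48}Q_{N-1}(\nu),\qquad\eps_2(N)\ge\tfrac1{48}Q_N(\nu).
\end{equation}
Part (i) follows from Lemma \ref{lem:Q}(ii) by choosing $\nu$ for which the relevant quartile is at least half of its supremum. For (ii), use Lemma \ref{lem:Q}(i), with $\nu=\frac12(\dirac_0+\dirac_\iota)$ if $n_1\le4$ and $\nu$ uniform on the unit ball if $n_1>4$.
\end{proof}

\begin{remark}
For $n_1>4$ the absence of noise is not essential. Let $\nu$ be Gaussian and let the followers move as independent, uncontrolled Ornstein--Uhlenbeck processes with stationary law $\nu$. At each time they form an i.i.d.\ sample from $\nu$, so the same proof gives errors of order at least $N^{-1/n_1}$.
\end{remark}

\subsection{The case $q=2$}

By Lemma \ref{lem:Q}, $r_2(N)$ does not tend to zero, so there is no rate that is uniform over the class. The next theorem describes what happens in a fixed game.

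\begin{theorem}\label{thm:two}
Consider games that satisfy Assumption \ref{ass:1} and Hypothesis \ref{hyp:1} with $q=2$ and have a mean field Stackelberg solution.
\begin{enumerate}[(i)]
\item For every $v_0\in\U_0$, $\eps_1(N;v_0)\to0$ and $J^{0,N}(v_0,\bu[v_0])\to J^0(v_0)$. If the variables $|X^1(t)|^2$, for $t\in[0,T]$ and $v_0\in\U_0$, are uniformly integrable, then also $\eps_2(N)\to0$.
\item For every sequence $\alpha_N\to0$ there is such a game with $\eps_1(N)\ge\alpha_N$ for infinitely many $N$.
\item There is such a game, with $n_1=2$, no delay, bounded initial data and unique mean field optimal controls, in which
\[
\eps_2(N)\ge\frac1{65}-\frac1{8\sqrt N}\quad\text{for all }N\ge2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The truncated variables $X^j(t)\ind_{\{|X^j(t)|\le R\}}$ are conditionally i.i.d.\ and bounded by $R$. Comparing $\bar\mu^{N,0}(t)$ and $z(t)$ with their truncated versions gives
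\[
\eta_N(v_0)\le R\,r_5(N)+2\sup_t\big\|X^1(t)\ind_{\{|X^1(t)|>R\}}\big\|_2+\Lambda N^{-1/2}.
\]
Let $N\to\infty$ and then $R\to\infty$. Since $r_5(N)\to0$ and $\|X^1\|_{\Sp^2}<\infty$, we get $\eta_N(v_0)\to0$. Under uniform integrability the convergence is uniform in $v_0$. Now apply \eqref{eq:main} and \eqref{eq:twice}.

(ii) Choose positive integers $N_k$, $k\ge1$, with $N_{k+1}\ge8N_k$ and $\alpha_{N_k+1}\le2^{-k/2}/96$. Put $p_k=1/(16N_k)$ and $R_k=(2^{-k}/p_k)^{1/2}$, so that $R_{k+1}\ge2R_k$. Let $\nu$ give mass $p_k$ to $R_k\iota$ and the remaining mass to $0$. Then $\M_2(\nu)=1$. With probability at least $1-N_k\sum_{l\ge k}p_l\ge7/8$, a sample of size $N_k$ lies in the closed ball of radius $R_k/2$. On that event $W_2^2(\nu^{(N_k)},\nu)\ge p_kR_k^2/4$. Hence $Q_{N_k}(\nu)\ge2^{-k/2}/2$, and \eqref{eq:gap} gives $\eps_1(N_k+1)\ge\alpha_{N_k+1}$ in the game $\Gamma_\nu$.

(iii) Let $T=1$ and $a=b=0$. The controls are scalar and $\U_0$ is the unit ball of $\HH^2$. The leader's state solves $\md x_0=v_0\,\md t$ with $x_0(0)=0$. A follower's state is $(U,Y)$, where $U$ is constant in time and uniform on $(0,1)$, and $\md Y=v\,\md t$ with $Y(0)=0$. Write $\hat x=|x|\wedge1$ and $m(\mu)=(\int Y^2\,\mu(\md U,\md Y))^{1/2}$, and set
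\[
f_0=v_0^2,\qquad h_0=-\min\{1,(m(\mu)-1)^+\},\qquad
f_1=\big|(\hat x_0^2+\hat U)v-\hat x_0\big|,\qquad h_1=0 .
\]
The function $m$ is $1$-Lipschitz for $W_2$, and Assumption \ref{ass:1} holds.

A follower achieves zero cost with exactly one control, namely $u(t)=\psi(x_0(t),U)$, where
\[
\psi(x,U)=\frac{\hat x}{\hat x^2+U},\qquad\text{and}\qquad\int_0^1\psi(x,U)^2\,\md U\le1\quad\text{for all }x .
\]
Since $U$ is independent of $x_0$, Hypothesis \ref{hyp:1} holds with $q=2$ and $\Lambda=1$. Minkowski's inequality gives $m(z(1))\le1$ for every $v_0$. Hence $J^0(v_0)=\|v_0\|_{\HH^2}^2$, whose unique minimizer is $u_0=0$. Under $u_0$ all $Y^j$ vanish, so $J^{0,N}(u_0,\bu[u_0])=0$.

Now let $s=1/(8\sqrt N)$ and $v_0=\ind_{[0,s]}$, so that $x_0(t)=s$ for $t\ge s$. If $U^j\le s^2$ for some $j$, then
\[
Y^j(1)\ge(1-s)\frac{s}{2s^2}\ge\frac1{4s}=2\sqrt N .
\]
In that case $m(\mu^{N,0}(1))\ge2$ and $h_0=-1$. This event has probability
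\[
1-\Big(1-\frac1{64N}\Big)^N\ge1-e^{-1/64}\ge\frac1{65}.
\]
As $h_0\le0$ everywhere, $J^{0,N}(v_0,\bu[v_0])\le s-1/65$.
\end{proof}

\begin{remark}
It is remarked in \cite{BHWY}, with reference to \cite{BCY}, that $q=2$ suffices for convergence without a rate. Theorem \ref{thm:two} confirms this for the followers and shows that it can fail for the leader. There is no conflict with \cite{BCY}, where the interaction is through the mean.
\end{remark}

\subsection{Convex followers and arbitrary Nash responses}

The definition of $\eps_2$ presumes that the followers answer each $v_0$ with $\bu[v_0]$. A finite population may settle on a different, possibly asymmetric, equilibrium. We now treat this possibility under a structural condition on the followers. Nothing further is asked of the leader's coefficients, and no differentiability in the measure is required.

\begin{assumption}\label{ass:2}
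For some $\lambda>0$ we have $f_1=\frac\lambda2|v|^2+\tilde f_1$, and Assumption \ref{ass:1} holds with $\tilde f_1$ in place of $f_1$. Moreover:
\begin{enumerate}[(i)]
\item Each of $g_1,\sigma_1$ is the sum of a linear function of $(x_1,v)$ and a function of $(\mu,x_0)$.
\item The functions $\tilde f_1$ and $h_1$ are convex and differentiable in $(x_1,v)$ and in $x_1$, respectively. The corresponding gradients $\nabla\tilde f_1$ and $\nabla h_1$ are $L$-Lipschitz in all arguments.
\end{enumerate}
\end{assumption}

The term $\frac\lambda2|v|^2$ cancels on the left side of \eqref{eq:cost1}. So Lemma \ref{lem:sde} and Section \ref{sec:conv} hold with constants $C$ that do not depend on $\lambda$.

\begin{lemma}\label{lem:growth}
Let Assumption \ref{ass:2} and Hypothesis \ref{hyp:1} hold, and fix $v_0\in\U_0$. For every environment $e$ and every $\G^{i,\delta}$-progressive $w\in\HH^2$,
\[
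J^{i,\delta}(u^{i,\delta}+w;e)-J^{i,\delta}(u^{i,\delta};e)\ge\frac\lambda2\|w\|_{\HH^2}^2-C\rho(e,\bar e)\|w\|_{\HH^2}.
\]
\end{lemma}

\begin{proof}
Write $u=u^{i,\delta}$. By Assumption \ref{ass:2}(i), the difference $\chi^w:=x_1^{i,\delta}[u+w,e]-x_1^{i,\delta}[u,e]$ starts at $0$ and solves a linear SDE with input $w$ that does not involve $e$, $u$ or $\delta$. Thus $\chi^w$ is linear in $w$, and $\|\chi^w\|_{\Sp^2}\le C\|w\|_{\HH^2}$. The gradients have linear growth, so $J^{i,\delta}(\cdot\,;e)$ has at $u$ the directional derivative
\begin{equation}\label{eq:ell}
\ell_e(w)=\E\Big[\int_0^T\big(\lambda u\cdot w+\nabla\tilde f_1\cdot(\chi^w,w)\big)\md t+\nabla h_1\cdot\chi^w(T)\Big],
\end{equation}
where the gradients are evaluated along $u$, $e$ and $x_1^{i,\delta}[u,e]$. By convexity, the left side of the claim is at least $\frac\lambda2\|w\|_{\HH^2}^2+\ell_e(w)$. Optimality of $u$ in the environment $\bar e$ gives $\ell_{\bar e}(w)=0$. The Lipschitz property of the gradients and \eqref{eq:state} give $|\ell_e(w)-\ell_{\bar e}(w)|\le C\rho(e,\bar e)\|w\|_{\HH^2}$.
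\end{proof}

\begin{theorem}\label{thm:convex}
Let Assumption \ref{ass:2} and Hypothesis \ref{hyp:1} hold with $q\ge2$, and let $N\ge2$.
\begin{enumerate}[(i)]
\item For every $v_0\in\U_0$,
\[
\eps_1(N;v_0)\le C(1+\lambda^{-1})\Lambda^2r_q(N)^2 .
\]
In particular, $\NE_\eps(v_0)$ is nonempty whenever $\eps$ is at least the right side.
\item There is $\lambda_0$, depending only on $L$, $T$, $q$ and the dimensions, such that the following holds if $\lambda\ge\lambda_0$. For all $\eps\ge0$, $v_0\in\U_0$ and $\bv\in\NE_\eps(v_0)$,
\begin{align}
\max_j\|v^j-u^j[v_0]\|_*&\le\sqrt\eps+C\Lambda r_q(N),\label{eq:close}\\
|J^{0,N}(v_0,\bv)-J^0(v_0)|&\le C\big(\Lambda^2r_q(N)+\Lambda\sqrt\eps+\eps\big).\label{eq:value}
\end{align}
Consequently, if $u_0$ minimizes $J^0$, then for all $\bv\in\NE_\eps(u_0)$, $v_0\in\U_0$ and $\tilde\bv\in\NE_\eps(v_0)$,
\begin{equation}\label{eq:robust}
J^{0,N}(u_0,\bv)\le J^{0,N}(v_0,\tilde\bv)+C\big(\Lambda^2r_q(N)+\Lambda\sqrt\eps+\eps\big).
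\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:robust} compares the least favourable response to $u_0$ with the most favourable response to any other policy. It therefore covers both the pessimistic and the optimistic formulation of the finite game.

\begin{proof}
(i) Let $\bv$ be a unilateral deviation as in \eqref{eq:dev}. Put $e=e^i[\bv]$ and $e'=e^i[\bu[v_0]]$. The change in the deviator's cost is
\begin{equation}\label{eq:split}
\big[J^{i,\delta}(v^{i,\delta};e)-J^{i,\delta}(u^{i,\delta};e)\big]+\big[J^{i,\delta}(u^{i,\delta};e)-J^{i,\delta}(u^{i,\delta};e')\big].
\end{equation}
By Lemma \ref{lem:growth} and \eqref{eq:dev}, the first bracket is at least $\min_{s\ge0}(\frac\lambda2s^2-C\eta_Ns)=-C^2\eta_N^2/(2\lambda)$. By \eqref{eq:cost1} and \eqref{eq:dev}, the second is at least $-C\Lambda^2N^{-1/2}$. To conclude, use \eqref{eq:eta} and the bound $N^{-1/2}\le Cr_q(N)^2$ from Lemma \ref{lem:Q}(ii).

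(ii) Let $\bv\in\NE_\eps(v_0)$, and let $D=\max_j\|v^j-u^j\|_*$, which is finite. Fix $i$, and let $\bv'$ be $\bv$ with $v^i$ replaced by $u^i$. Put $e=e^i[\bv]$ and $e'=e^i[\bv']$. Proposition \ref{prop:stab} gives
\[
\rho(e,\bar e)\le C(D+\eta_N),\qquad\rho(e,e')\le CDN^{-1/2},\qquad|e|+|e'|\le C(\Lambda+D).
\]
Since $\|u^i\|_*\le\Lambda$, the $\eps$-Nash property says that \eqref{eq:split}, with these $e$ and $e'$, is at most $\eps$. By Lemma \ref{lem:growth}, its first bracket is at least
\[
\frac\lambda2\|v^{i,\delta}-u^{i,\delta}\|_{\HH^2}^2-C(D+\eta_N)D .
\]
By \eqref{eq:cost1}, its second bracket is at least $-C(\Lambda+D)DN^{-1/2}\ge-C(\eta_N+D)D$. Taking the supremum over $i$ and $\delta$, we obtain
\[
\frac\lambda2D^2\le\eps+C_1D^2+C_1\eta_ND,
\]
with $C_1$ independent of $\lambda$. Let $\lambda_0=2C_1+2$. For $\lambda\ge\lambda_0$ we get $D^2\le\eps+C_1\eta_ND$, hence $D\le\sqrt\eps+C_1\eta_N$. This proves \eqref{eq:close}.

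Proposition \ref{prop:stab} with $j=0$ and \eqref{eq:cost0} give
\[
|J^{0,N}(v_0,\bv)-J^0(v_0)|\le C(\Lambda+D)(D+\eta_N)\le C(\Lambda+\sqrt\eps)(\sqrt\eps+\eta_N).
\]
With \eqref{eq:eta} this yields \eqref{eq:value}. Applying \eqref{eq:value} to $u_0$ and to $v_0$, and using $J^0(u_0)\le J^0(v_0)$, gives \eqref{eq:robust}.
\end{proof}

\begin{remark}
The orders $r_q(N)^2$ in (i) and $r_q(N)$ in \eqref{eq:robust} are optimal over this class for each fixed $\lambda\ge1$. In the game $\Gamma_\nu$, replace the followers' running cost by $\frac\lambda2v^2-vW_2(\mu,\nu)$. Assumption \ref{ass:2} holds, and the mean field response is still $0$. By \eqref{eq:quart}, the constant deviation $Q_{N-1}(\nu)/(4\lambda)$ is at most $1$ and gains at least $Q_{N-1}(\nu)^2/(8\lambda)$. An exact Nash response exists: every follower uses the constant $\lambda^{-1}\E W_2(\nu^{(N-1)},\nu)$. The leader's cost does not depend on the followers' controls, so she can gain $Q_N(\nu)/48$ whatever they do. Both claims now follow from Lemma \ref{lem:Q}(ii).
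\end{remark}

Finally, Hypothesis \ref{hyp:1} can be verified in this class when the public filtration is prescribed. The proof is in Appendix \ref{app:B}.

\begin{proposition}\label{prop:exist}
Let Assumption \ref{ass:2} hold with $q\ge2$, and let $\xi_0$ have continuous paths. There is $\lambda_1$, depending only on $L$, $T$, $q$ and the dimensions, such that for $\lambda\ge\lambda_1$ every $\F^0$-progressive $v_0\in\HH^q$ has a mean field response with $\K_t=\F^0_{t-a}$ and
\[
\sup_\delta\|u^{1,\delta}\|_{\HH^q}\le1+\|v_0\|_{\HH^q}.
\]
Hence, for every $\U_0$ that is bounded in $\HH^q$, Hypothesis \ref{hyp:1} holds for some $\Lambda$.
\end{proposition}

If $a=b$, this information structure is exactly that of \cite{BHWY}. If $a<b$, every follower learns the leader's history after the minimal delay $a$, while his dynamics and costs still involve his own delay.

\section{Conclusion and Open Questions}\label{sec:concl}

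Under Lipschitz and moment assumptions, and given solvability of the limiting problem, the worst-case error of a mean field Stackelberg solution is comparable to the sampling error $r_q(N)$. Random delays and controlled volatilities do not slow the convergence. At $q=2$ the followers' error still vanishes, but the leader's may not.

We have not proved solvability in general. In particular, Proposition \ref{prop:exist} does not treat the case $a<b$ with $\K$ generated by the unknown flow $z$, where we rely on the same hypothesis as \cite{BHWY}. It would also be useful to replace the condition $\lambda\ge\lambda_0$ in Theorem \ref{thm:convex}(ii) by a monotonicity condition that accounts for the feedback through the leader's state.

\appendix

\section{Proof of Lemma \ref{lem:Q}}\label{app:A}

Write $W=W_2(\nu^{(N)},\nu)$. The test measures below are of the usual kind; compare the examples in \cite{FG}.

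(i) For $\nu=\frac12(\dirac_0+\dirac_\iota)$ we have $W^2=|Z/N-1/2|$, where $Z$ is binomial with parameters $(N,1/2)$. Each atom of $Z$ has probability at most $N^{-1/2}$. For $s=\frac14N^{-1/4}$ and $N>64$ it follows that
\[
\PP(W\le s)\le(2Ns^2+1)N^{-1/2}=\tfrac18+N^{-1/2}<\tfrac14 ,
\]
so $Q_N(\nu)\ge s$. If $\nu$ has a bounded density and $c>0$ is small, any $N$ balls of radius $s=cN^{-1/n_1}$ carry $\nu$-mass at most $1/2$. Hence $W^2\ge s^2/2$ for every sample.

(ii) Take $\nu=(1-\frac1{2N})\dirac_0+\frac1{2N}\dirac_{R\iota}$ with $R=(2N)^{1/q}$, so that $\M_q(\nu)=1$. The empirical mass at $R\iota$ is a multiple of $1/N$, so $W^2\ge R^2/(2N)$ for every sample. Thus $Q_N^*\ge(2N)^{1/q-1/2}$, which is also at least $cN^{-1/4}$ when $N\le64$. Combining this with (i), we get
\begin{equation}\label{eq:Qlow}
Q_N^*\ge c\max\{N^{-1/4},N^{-1/n_1},N^{1/q-1/2}\}.
\end{equation}
Since $Q_N^*\le\frac43r_q(N)$ by \eqref{eq:quart}, the lower bound on $r_q(N)$ follows. By \eqref{eq:loo} and this lower bound, $r_q(N+1)\le r_q(N)+2(N+1)^{-1/2}\le Cr_q(N)$.

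It remains to prove $r_q(N)\le CQ_N^*$. We use the distance to a set of substantial measure, a standard device in concentration of measure \cite{Le}. Fix $\nu$ with $\M_q(\nu)\le1$, and let $\mathbf X=(X_1,\dots,X_N)$ be a sample from $\nu$. The map $\Psi(x)=|x|x$ satisfies
\[
(\Psi(x)-\Psi(y))\cdot(x-y)=\tfrac12(|x|+|y|)\big(|x-y|^2+(|x|-|y|)^2\big)\ge\tfrac12|x-y|^3 ,
\]
so $|x-y|^2\le2|\Psi(x)-\Psi(y)|$. Define
\[
A=\Big\{\mathbf y\in(\R^{n_1})^N:\ W_2\Big(\frac1N\sum_k\dirac_{y_k},\nu\Big)\le Q_N(\nu)\Big\},\qquad
G=\inf_{\mathbf y\in A}\frac1N\sum_{k=1}^N|\Psi(X_k)-\Psi(y_k)| .
\]
Then $G$ is a continuous function of $\mathbf X$, and $W\le Q_N(\nu)+\sqrt{2G}$ by the triangle inequality. Moreover $G=0$ on $\{\mathbf X\in A\}$, an event of probability at least $1/4$. Hence $\E G\le4\,\E|G-\E G|$.

Replacing $X_k$ by $X_k'$ changes $G$ by at most $(|X_k|^2+|X_k'|^2)/N$. So the differences $d_k$ of the Doob martingale of $G$ satisfy $|d_k|\le(|X_k|^2+1)/N$. With $p=\min\{2,q/2\}\in[1,2]$, this gives $\|d_k\|_p\le2/N$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_kd_k|^p\le2\sum_k\E|d_k|^p$ for martingale differences and $1\le p\le2$. It yields $\E|G-\E G|\le4N^{1/p-1}$. Therefore
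\[
\|W\|_2\le Q_N(\nu)+\sqrt{2\,\E G}\le Q_N^*+6\max\{N^{-1/4},N^{1/q-1/2}\}.
\]
Take the supremum over $\nu$ and use \eqref{eq:Qlow}. \qed

\section{Proof of Proposition \ref{prop:exist}}\label{app:B}

With $\K_t=\F^0_{t-a}$, the filtration $\G_t:=\G_t^{1,\delta}=\F^{1,1}_t\vee\F^0_{t-a}$ does not depend on $\delta$. We solve the first order condition by a contraction argument. Recall the linear map $w\mapsto\chi^w$ from the proof of Lemma \ref{lem:growth}.

\emph{Step 1: an adjoint estimate.} For $\alpha\in\HH^q$ and $\beta\in L^q$, let $P=P[\alpha,\beta]$ be the $\G$-progressive element of $\HH^2$ given by the Riesz representation
\[
\E\int_0^TP\cdot w\,\md t=\E\Big[\int_0^T\alpha\cdot(\chi^w,w)\,\md t+\beta\cdot\chi^w(T)\Big],
\]
where $w$ ranges over the $\G$-progressive elements of $\HH^2$. We claim that
\begin{equation}\label{eq:adj}
\|P\|_{\HH^q}\le C\big(\|\alpha\|_{\HH^q}+\|\beta\|_q\big).
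\end{equation}
Let $q'=q/(q-1)$. The BDG inequality, applied to the linear equation for $\chi^w$ on successive short intervals, gives $\|\chi^w\|_{\Sp^{q'}}\le C\|w\|_{\HH^{q'}}$. By H\"older's inequality,
\[
\E\int_0^TP\cdot w\,\md t\le C\big(\|\alpha\|_{\HH^q}+\|\beta\|_q\big)\|w\|_{\HH^{q'}}.
\]
Put $A_t=\int_0^t|P|^2\md s$ and $\tau=T\wedge\inf\{t:A_t\ge k\}$, and take $w=PA^{(q-2)/2}\ind_{[0,\tau]}$. The left side equals $\frac2q\E A_\tau^{q/2}$. Also $\int_0^T|w|^2\md t\le A_\tau^{q-1}$, so $\|w\|_{\HH^{q'}}\le(\E A_\tau^{q/2})^{1/q'}$. Dividing and letting $k\to\infty$ proves \eqref{eq:adj}.

\emph{Step 2: the environment generated by a strategy.} Let $\mathbb B$ be the Banach space of bounded Borel maps $\delta\mapsto u^\delta$ from $[a,b]$ to the $\G$-progressive elements of $\HH^q$, with norm $\|u\|_{\mathbb B}=\sup_\delta\|u^\delta\|_{\HH^q}$. The target space is separable, so these maps have jointly measurable versions. For $u\in\mathbb B$ consider the system
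\[
x_0=x_0[v_0,z],\qquad X=x_1^{1,\Delta_1}[u^{\Delta_1},(z,x_0)],\qquad z(t)=\Law(X(t)\mid\F^0_T).
\]
If $X\in\Sp^q$ is continuous and adapted to $\G\vee\sigma(\Delta_1)$, then $z$ is continuous and, by the argument of Lemma \ref{lem:iid}, $\K$-adapted. For two such processes, $\|W_2(z(t),z'(t))\|_q\le\|X(t)-X'(t)\|_q$. Picard iteration in $\Sp^q$ therefore gives a unique solution, and this solution satisfies \eqref{eq:fix}. Put $x_1^\delta=x_1^{1,\delta}[u^\delta,(z,x_0)]$. The BDG and Gr\"onwall inequalities give
\[
\|x_0\|_{\Sp^q}+\sup_t\|\M_2(z(t))\|_q+\sup_\delta\|x_1^\delta\|_{\Sp^q}\le C\big(1+\|v_0\|_{\HH^q}+\|u\|_{\mathbb B}\big)
\]
and, for a second element $\tilde u\in\mathbb B$,
\[
\|x_0-\tilde x_0\|_{\Sp^q}+\sup_t\|W_2(z(t),\tilde z(t))\|_q+\sup_\delta\|x_1^\delta-\tilde x_1^\delta\|_{\Sp^q}\le C\|u-\tilde u\|_{\mathbb B}.
\]

\emph{Step 3: the fixed point.} Define $\Phi(u)^\delta=-\lambda^{-1}P[\nabla\tilde f_1,\nabla h_1]$, with the gradients evaluated along $(x_1^\delta,z,u^\delta,x_0(\cdot-\delta))$. This is Borel in $\delta$, because $\delta\mapsto x_0(\cdot-\delta)$ is continuous into $\Sp^q$. The gradients are Lipschitz, and at the origin they are bounded by $L$ because of Assumption \ref{ass:1}(iii). Steps 1 and 2 thus give a constant $C_2$, independent of $\lambda$, with
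\[
\|\Phi(u)-\Phi(\tilde u)\|_{\mathbb B}\le\frac{C_2}\lambda\|u-\tilde u\|_{\mathbb B},\qquad
\|\Phi(0)\|_{\mathbb B}\le\frac{C_2}\lambda\big(1+\|v_0\|_{\HH^q}\big).
\]
For $\lambda\ge\lambda_1:=2C_2$, the map $\Phi$ has a fixed point $u$, and $\|u\|_{\mathbb B}\le1+\|v_0\|_{\HH^q}$. The equation $u=\Phi(u)$ says that, for every $\delta$, the derivative \eqref{eq:ell} vanishes in the environment $(z,x_0)$. By convexity, $u^\delta$ is optimal in that environment. Letting every follower use the same functional gives the required response. \qed

\end{document}
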